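# Coordinate descent and spurious clusters

Claude

*Autonomous unpublished manuscript*

Wolfe's algorithm for a mixture of $c$ normal densities in $\mathbb R^s$, with unrestricted covariances, is a grouped coordinate descent. We study its solution set for a random sample of size $n$, with $c$ and $s$ fixed. Suppose the sampling density is bounded, is bounded away from zero on some ball, and has stretched exponential tails. Then, with probability tending to one, the likelihood has $n^{s(c-1)+o(1)}$ local maximizers that attract the iteration at a linear rate of at most $1-g$, for any $g$ between $\exp(-n^{o(1)})$ and $1/2$. For normal data, and with no condition on the rate, the highest solution exceeds the one-component log-likelihood by $(c-1)s(s+1)\log n+O_P(\log\log n)$.

KEY WORDS: Clustering, Coordinate descent, EM algorithm, Normal mixtures, Spurious maximizers.

## 1. Introduction

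Two questions about the solution set of a clustering algorithm are treated here. The first is how many points the set contains when the data are a random sample, and the second is how high the best of them lies.

The algorithm is that of Wolfe (1970), which is EM for normal mixtures. Bezdek, Hathaway, Howard and Wilson (1986) present it as an instance of grouped coordinate descent (GCD), in which a function is minimized exactly in each of two vector variables in turn. Their global result places the limit points of a sequence confined to a compact set in the set $\Omega$ of fixed points. Their local result concerns convergence to a minimizer with positive definite Hessian. Neither says how many such minimizers there are.

On a compact parameter set, under smoothness and nondegeneracy conditions, the number stabilizes as the sample grows, Mei, Bai and Montanari (2018). Normal mixtures escape this theory. Day (1969) observed that a few points close to a hyperplane can support a local maximum of the likelihood, and the constraints of Hathaway (1985) were designed against such spurious maximizers. The closest quantitative result we know is that of Améndola, Drton and Sturmfels (2016). For $c=2$ and $s=1$ they construct samples of $n/2$ close pairs having at least $n/2$ nontrivial critical points. Other sources of bad solutions are studied by Jin et al. (2016), for population likelihoods, and by Lederman et al. (2026), for Hard $c$-Means in high dimension. We know of no earlier growth rate for the sample likelihood of random data.

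We show that the exponent of growth is $s(c-1)$ for every density satisfying assumption (A) below. The lower bound, Theorem 3.3, makes Day's mechanism quantitative. The upper bound, Theorem 3.5, matches it up to logarithmic factors. It covers every local maximizer whose rate of attraction is not extremely close to one.

The second question concerns the likelihood ratio statistic. For normal data and a mixture with one free mean, that statistic grows like $\log\log n$, Hartigan (1985), Liu and Shao (2004). With free covariances the likelihood is unbounded, and the natural substitute is its highest local maximum. Theorem 3.6 shows that for normal data each additional component raises this maximum by $s(s+1)\log n$, to first order. This exceeds the BIC penalty in every dimension.

The next section describes $\Omega$, the third contains the results and their proofs, and the last discusses their consequences and limits.

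## 2. The solution set of GCD in normal mixture decomposition

Fix $c\ge2$ and $s\ge1$. Let $X=\{x_1,\dots,x_n\}$ be an independent sample from a density $f$ on $\mathbb R^s$. We assume throughout:

**(A)** $f$ is bounded, $f$ is bounded away from zero on some ball, and $\int\exp(|x|^\tau)f(x)\,dx<\infty$ for some $\tau>0$.

The letters $C$ and $b$ denote positive constants depending only on $f,c,s$. We write $Y\lesssim Y'$ if $Y\le(\log n)^CY'$ for large $n$. "With high probability" means with probability tending to one.

Let $\varphi(x;\theta)$ be the normal density with parameter $\theta=(\mu,\Sigma)$. For $\gamma=(\alpha_1,\dots,\alpha_c,\theta_1,\dots,\theta_c)$ put
$$p(x;\gamma)=\sum_i\alpha_i\varphi(x;\theta_i),\qquad L(\gamma)=\sum_k\log p(x_k;\gamma).$$
Wolfe's algorithm computes the memberships
$$u_{ik}=\alpha_i\varphi(x_k;\theta_i)/p(x_k;\gamma).\tag{2.1}$$
It then replaces $\alpha_i$ by $n^{-1}\sum_ku_{ik}$, and $\theta_i$ by the mean and covariance of the data under the weights $u_{ik}$. This is GCD for
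$$D(U,\gamma)=\sum_{i,k}u_{ik}\log\frac{u_{ik}}{\alpha_i\varphi(x_k;\theta_i)},$$
whose minimum over $U$ is $-L(\gamma)$, Hathaway (1986). Let $\Omega$ be the set of fixed points with all $\alpha_i>0$ and all $\Sigma_i$ positive definite.

It is convenient to use the weighted densities $q_i=n\alpha_i\varphi(\cdot\,;\theta_i)$, of masses $a_i=n\alpha_i$, and to drop the constraint $\sum a_i=n$, which one iteration restores. Set
$$\tilde L(q)=\sum_k\log\sum_iq_i(x_k)-\sum_ia_i .\tag{2.2}$$
When $\sum a_i=n$ we have $\tilde L=L+n\log n-n$.

Nearby weighted normal densities have the form $q_ie^{\xi_i}$, where $\xi_i$ is a polynomial of degree at most two. These polynomials form a space of dimension $d+1$, where $d=s(s+3)/2$. The derivative of $\tilde L$ in the direction $\xi=(\xi_1,\dots,\xi_c)$ is
$$\sum_i\Big(\sum_ku_{ik}\xi_i(x_k)-\int\xi_iq_i\Big).$$
The update is characterized by $\int\xi_iq_i^{\rm new}=\sum_ku_{ik}\xi_i(x_k)$ for all $\xi_i$. Hence $\Omega$ is the set of critical points of $\tilde L$. The second derivative of $\tilde L$ is $J-H$, where
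$$H(\xi)=\sum_i\int\xi_i^2q_i,\qquad J(\xi)=\sum_k\min_{t\in\mathbb R}\sum_iu_{ik}\big(\xi_i(x_k)-t\big)^2 .\tag{2.3}$$
Linearizing the update at $\gamma\in\Omega$ gives the Jacobian $H^{-1}J$, as in Dempster, Laird and Rubin (1977). The local *rate* of the iteration is therefore
$$r(\gamma)=\max_{\xi\ne0}J(\xi)/H(\xi).$$

We have $r(\gamma)<1$ exactly when $\gamma$ is a local maximizer of $L$ with negative definite Hessian. Equivalently, $D$ has positive definite Hessian there, which is the Hessian condition in the local theorem for GCD. Some such condition is needed for counting, because $\Omega$ contains continua on which components coincide.

Taking $\xi_i=1$ and the other $\xi_j=0$ gives $r(\gamma)\ge1-\sum_ku_{ik}^2/a_i\ge1-a_i$. Thus
$$a_i\ge1-r(\gamma)\qquad(\gamma\in\Omega).\tag{2.4}$$

We next fix some affinely invariant notation. For $\theta=(\mu,\Sigma)$ put
$$z_\theta(x)=\Sigma^{-1/2}(x-\mu),\qquad V(\theta)=(\det\Sigma)^{1/2},\qquad M(\theta)=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix},$$
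so that $\det M=V^2$. Write $z_{ik}=z_{\theta_i}(x_k)$. Call $\theta$ and $\theta'$ *$K$-close* if $K^{-1}M(\theta)\preceq M(\theta')\preceq KM(\theta)$.

For a polynomial $\xi$ of degree at most two, real or complex, let $\|\xi\|_\theta^2=\int|\xi|^2\varphi(\cdot\,;\theta)$. There is a constant $C_0$ such that
$$|\xi(x)|\le C_0\|\xi\|_\theta\,(1+|z_\theta(x)|^2).\tag{2.5}$$
There is also $\rho_0>0$ such that, for $q=a\varphi(\cdot\,;\theta)$, real $\xi$ with $\|\xi\|_\theta\le\rho_0$, and real $\eta$ of degree at most two,
$$\tfrac12\int\eta^2q\le\int\eta^2qe^{\xi}\le2\int\eta^2q,\qquad\int(e^\xi-1-\xi)\,q\ge\tfrac14\int\xi^2q .\tag{2.6}$$
By invariance it suffices to check these at $\theta=(0,I)$, where they follow from finite dimensionality and continuity.

For a set $A$ of $j\ge s+1$ points, let $\theta_A$ be its mean and covariance (with divisor $j$), and abbreviate $V(A)=V(\theta_A)$ and $z_A=z_{\theta_A}$. Its maximal normal likelihood is
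$$\Phi(A)=(2\pi e)^{-js/2}V(A)^{-j}.$$
In particular $L_1=\log\Phi(X)$ is the one-component maximum. A *simplex* $\sigma$ is a set of $s+1$ affinely independent points. Its vertices satisfy $|z_\sigma|^2=s$, and $V(\sigma)$ is a constant multiple of its volume.

Finally, let $\omega=(\det\Sigma)^{-(s+2)/2}\,d\mu\,d\Sigma$ be the invariant measure on parameters. The normal and Wishart laws of the sample mean and covariance give, for every Borel set $\Theta$ of parameters,
$$\int_{\{A\in\mathbb R^{js}:\ \theta_A\in\Theta\}}\Phi(A)\,dA=\kappa_j\,\omega(\Theta),\qquad\kappa_j=\frac{\pi^{-s/2}(j/2e)^{js/2}}{\Gamma_s((j-1)/2)}.\tag{2.7}$$
Here $\Gamma_s$ is the multivariate gamma function, and Stirling's formula gives $bj^{d/2}\le\kappa_j\le Cj^{d/2}$. Integrals of this kind are familiar from normalized maximum likelihood coding, Hirai and Yamanishi (2013).

## 3. Counting results for GCD

We use the following consequence of the relative deviation inequality of Vapnik and Chervonenkis; see Theorem 5.1 of Boucheron, Bousquet and Lugosi (2005). Ellipsoids form a class of finite VC dimension, so it applies to them.

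THEOREM 3.1. (*Vapnik–Chervonenkis*) *With high probability, every ellipsoid $E$ contains at most $2n\int_Ef+C\log n$ data points.*

The exponent $s$ comes from the next lemma. Estimates like part (i) are standard in the study of small random triangles, Grimmett and Janson (2003). For $R\ge1$ and $v>0$ let
$$\Theta(R,v)=\{\theta:\ |\mu|\le R,\ \Sigma\preceq R^2I,\ V(\theta)\ge v\}.$$

LEMMA 3.2. *(i) The simplices with vertices in a ball of radius $R$ and with $V\le v$ form a set of Lebesgue measure at most $CR^{s^2}v$.*

*(ii) $\omega(\Theta(R,v))\le CR^{s^2}v^{-s}$.*

*(iii) There is a list of at most $CR^{s^2}v^{-s}$ parameters such that each member of $\Theta(R,v)$ is $4$-close to one of them.*

Proof. In (i) we may take $R=1$, by scaling. Let $h_j$ be the distance from the vertex $y_j$ to the affine hull of $y_0,\dots,y_{j-1}$. Then $V$ is a constant multiple of $h_1\cdots h_s$. Given the other vertices, $y_s$ is confined to a set of measure at most $Cv/(h_1\cdots h_{s-1})$. Now integrate over $y_{s-1},\dots,y_1$ in turn. For $j<s$, $h_j$ is the distance to a flat of codimension at least two, so $\int dy_j/h_j\le C$. This proves (i).

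For (ii), apply (2.7) with $j=s+1$. The simplices concerned lie in the ball of radius $(1+\sqrt s)R$. Splitting according to $2^lv\le V<2^{l+1}v$, part (i) bounds the integral of $V^{-s-1}$ by $CR^{s^2}\sum_{l\ge0}(2^lv)^{-s}$.

For (iii), let $\mathcal N(\theta)$ be the set of parameters $2$-close to $\theta$. Its $\omega$-measure is a positive constant, by invariance. If $\theta\in\Theta(R,v)$, then $\mathcal N(\theta)\subset\Theta(2R,bv)$. Take a maximal family in $\Theta(R,v)$ for which the sets $\mathcal N(\theta)$ are disjoint, and apply (ii). ∎

The lower bound attaches $c-1$ components to thin simplices of data and leaves the last component to fit everything else.

THEOREM 3.3. *Let $\varepsilon=\varepsilon_n\to0$ with $\varepsilon n^s\to\infty$. There is a sequence $r_n\to0$ such that, with high probability, $\Omega$ contains at least $b(\varepsilon n^s)^{c-1}$ points $\gamma$ satisfying*
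$$r(\gamma)\le r_n,\qquad L(\gamma)\ge L_1+(c-1)(s+1)\log(1/\varepsilon)-C .$$

Proof. Choose a ball $B_0$, with centre $x_0$ and radius $t_0$, on which $f$ is bounded away from zero. Every simplex $\sigma\subset B_0$ satisfies $|x-x_0|\le t_0(1+|z_\sigma(x)|)$. So if $t_0$ is small enough,
$$|z_\theta(x)|^2\le C+|z_\sigma(x)|^2/10\qquad(x\in\mathbb R^s)\tag{3.1}$$
for every such $\sigma$ and every $\theta$ near the mean and covariance of $f$.

*Thin simplices.* Call a data simplex *thin* if it lies in $B_0$, has $V\le\varepsilon/n$, and has all its facets of $(s-1)$-dimensional volume at least a small constant $b_0$. The facet condition is void when $s=1$.

Conditionally on any $s$ of its vertices, a simplex is thin with probability at most $C\varepsilon/n$, since the last vertex must fall in a slab of that thickness within $B_0$.

Unconditionally it is thin with probability at least $b\varepsilon/n$. Indeed, with probability at least $b$ the first $s$ vertices lie within $t_0/2$ of $x_0$ and span a facet of volume at least $2sb_0$. It is then enough that the last vertex lie within $b\varepsilon/n$ of this facet, and that its projection have all barycentric coordinates at least $1/(2s)$.

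The expected number of thin simplices is thus of exact order $\varepsilon n^s$. Two distinct simplices are both thin with probability at most $C(\varepsilon/n)^2$, and disjoint simplices are independent. There are $O(n^{2s+1})$ intersecting pairs, so the expected number of intersecting pairs of distinct thin simplices is $O((\varepsilon n^s)^2/n)$. By the inequalities of Chebyshev and Markov, with high probability the number of thin simplices is asymptotic to its mean, and the number of intersecting pairs is $o((\varepsilon n^s)^2)$.

*Isolation.* Put $t=\varepsilon^{-1/(2s)}$ and $\delta^2=\int_{|z|>t}e^{-|z|^2/8}dz$, so that $\delta\to0$. Call a thin simplex *isolated* if
$$W_\sigma=\frac1{nV(\sigma)}\sum_{x_k\notin\sigma}\exp\big(-|z_\sigma(x_k)|^2/8\big)\le\delta .$$
Condition on the vertices of a thin simplex. Some other data point has $|z_\sigma|\le t$ with probability at most $CnV(\sigma)t^s\le C\varepsilon^{1/2}$. The points with $|z_\sigma|>t$ contribute at most $C\delta^2$ to the mean of $W_\sigma$. Isolation therefore fails with conditional probability at most $C(\varepsilon^{1/2}+\delta)=o(1)$.

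By Markov's inequality, with high probability all but a vanishing fraction of the thin simplices are isolated. Consequently there are at least $b(\varepsilon n^s)^{c-1}$ ordered choices of pairwise disjoint isolated simplices $A_1,\dots,A_{c-1}$.

*A maximizer for each choice.* Let $A_c$ consist of the remaining data, and let $\pi(k)$ be the class of $x_k$. Put
$$q_i^\circ=|A_i|\,\varphi(\cdot\,;\theta_{A_i}),\qquad z_{ik}=z_{A_i}(x_k).$$
With high probability $\theta_{A_c}$ is near the mean and covariance of $f$ for all choices at once, so (3.1) applies. For $j<c$ and every $k$ it gives
$$\frac{q_j^\circ(x_k)}{q_c^\circ(x_k)}\,e^{(|z_{jk}|^2+|z_{ck}|^2)/4}\le\frac{C}{nV(A_j)}\,e^{-|z_{jk}|^2/8}.$$
If $x_k\in A_i$ with $i<c$, then $z_{ik}$ and $z_{ck}$ are bounded and $q_c^\circ(x_k)/q_i^\circ(x_k)\le C\varepsilon$. Combining these facts with isolation, and writing $q_j^\circ/q_i^\circ=(q_j^\circ/q_c^\circ)(q_c^\circ/q_i^\circ)$ when $i,j<c$, we obtain
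$$\sum_k\sum_{j\ne\pi(k)}\frac{q_j^\circ(x_k)}{q_{\pi(k)}^\circ(x_k)}\,e^{(|z_{jk}|^2+|z_{\pi(k)k}|^2)/4}\le C(\varepsilon+\delta).\tag{3.2}$$

Let $H^\circ$ be the form $H$ at $q^\circ$, and let $\rho=\min(\rho_0,1/(8C_0))$. Consider $q_i=q_i^\circ e^{\xi_i}$ on the ball $H^\circ(\xi)\le\rho^2$. All masses $|A_i|$ are at least one, so $\|\xi_i\|\le\rho$ on this ball. By (2.5) and (3.2),
$$\sum_k\sum_{j\ne\pi(k)}\frac{q_j(x_k)}{q_{\pi(k)}(x_k)}\big(1+|z_{jk}|^2+|z_{\pi(k)k}|^2\big)^2\le C(\varepsilon+\delta)\tag{3.3}$$
throughout the ball.

Compare $\tilde L$ with its counterpart for the hard partition,
$$Q(\xi)=\sum_k\log q_{\pi(k)}(x_k)-\sum_ia_i.$$
By (3.3), $0\le\tilde L-Q\le C(\varepsilon+\delta)$ on the ball. Since $q_i^\circ$ has the same moments through order two as $A_i$, (2.6) gives
$$Q(\xi)-Q(0)=-\sum_i\int(e^{\xi_i}-1-\xi_i)\,q_i^\circ\le-\tfrac14H^\circ(\xi).$$
For large $n$, then, $\tilde L$ attains its maximum over the ball at an interior point $\gamma$. This point belongs to $\Omega$.

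In (2.3) take $t=\eta_{\pi(k)}(x_k)$ and use $u_{jk}\le q_j(x_k)/q_{\pi(k)}(x_k)$. Then (2.5), (3.3) and (2.6) give $J(\eta)\le C(\varepsilon+\delta)H(\eta)$ at $\gamma$, for every $\eta$. Hence $r(\gamma)\le C(\varepsilon+\delta)=r_n$.

By (3.3) we also have $u_{\pi(k)k}>1/2$ for every $k$. So $\gamma$ determines $\pi$, and different choices give different points.

*Height.* Since $\tilde L(\gamma)\ge Q(0)$,
$$L(\gamma)\ge\sum_i\big(|A_i|\log(|A_i|/n)+\log\Phi(A_i)\big).$$
Each term with $i<c$ is at least $(s+1)\log(1/\varepsilon)-C$. Also
$$\log\Phi(A_c)\ge\sum_{x_k\in A_c}\log\varphi(x_k;\theta_X)\ge L_1-C,$$
so the last term is at least $L_1-C$. ∎

For the upper bounds we show that every component of every fixed point resembles a simplex of data. In particular, although the likelihood is unbounded, no fixed point comes more than polynomially close to a singularity. Put $R=(2\log n)^{1/\tau}$.

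LEMMA 3.4. *There are deterministic $K,Z\lesssim1$, with $Z\to\infty$, such that the following hold with high probability.*

*(i) All $|x_k|\le R$. The number of data simplices with $V\le1/n$ is $\lesssim n^s$. Every set $A$ of $j\ge s+1$ data points has $V(A)\gtrsim n^{-s-1}$, and $V(A)\ge bj/n$ if $j\ge C\log n$.*

*(ii) For every $\gamma\in\Omega$, each $\theta_i$ is $K$-close to $\theta_\sigma$ for some data simplex $\sigma$, and $V(\theta_i)\gtrsim n^{-s-1}$. A component of largest weight is $K$-close to $(0,I)$.*

*(iii) For every $\gamma\in\Omega$, $u_{ik}\le\exp(-|z_{ik}|^2/4)$ whenever $|z_{ik}|>Z$.*

Proof. The bound on $|x_k|$ follows from (A). By Lemma 3.2(i), the expected number of data simplices in that ball with $V\le v$ is at most $CR^{s^2}n^{s+1}v$. Markov's inequality gives the count in (i), and also $V(\sigma)\gtrsim n^{-s-1}$ for all data simplices.

If $\sigma\subset A$ and $|A|=j$, comparison of scatter matrices gives $V(A)\ge((s+1)/j)^{s/2}V(\sigma)$. This settles the case $j\le C\log n$.

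Next give the data weights in $[0,1]$ of total $a$, and let $\theta$ be the weighted mean and covariance. The ellipsoid $|z_\theta|^2\le2s$ carries at least half the weight, so it contains at least $a/2$ points. By Theorem 3.1,
$$V(\theta)\ge ba/n\qquad\text{whenever }a\ge C\log n.\tag{3.4}$$
This completes (i).

Let $\gamma\in\Omega$. Each $\theta_i$ is a weighted mean and covariance, so $|\mu_i|\le R$ and $\Sigma_i\preceq R^2I$. A component of largest weight has $a_i\ge n/c$, hence $V(\theta_i)\ge b$ by (3.4). Its matrix $M$ has trace $\lesssim1$ and determinant at least $b$, so it is $K$-close to $(0,I)$. This component alone shows that $p(x_k;\gamma)\ge e^{-\Lambda}$ for all $k$, for a deterministic $\Lambda$ with $\log n\le\Lambda\lesssim1$.

Now fix any $i$, and put $V_i=V(\theta_i)$ and $Z_i^2=4\Lambda+4\log^+(1/V_i)$. By (2.1),
$$u_{ik}\le\alpha_i\,e^{-|z_{ik}|^2/4}\qquad\text{if }|z_{ik}|>Z_i.\tag{3.5}$$
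Let $w_k=u_{ik}/a_i$ and $y_k=(1,z_{ik})\in\mathbb R^{s+1}$. The fixed point equations say that
$$\sum_kw_ky_ky_k^T=I.$$
By (3.5), the terms with $|z_{ik}|>Z_i$ have total trace at most $\sup_{t\ge Z_i^2}(1+t)e^{-t/4}\le1/2$. The remaining terms therefore sum to a matrix $\succeq I/2$.

Expand the determinant of this matrix by the Cauchy–Binet formula. Since $\sum w_k=1$, some $s+1$ of the remaining vectors $y_k$ have squared determinant at least $2^{-s-1}$. Let $\sigma$ be the corresponding simplex. In the coordinate $z_{\theta_i}$, the matrix $M(\theta_\sigma)$ has determinant at least $b$ and is $\preceq(1+Z_i^2)I$. Hence $\theta_i$ and $\theta_\sigma$ are $C(1+Z_i^2)^s$-close, and
$$V_i\,(1+Z_i^2)^{(s+1)/2}\ge V(\sigma)\gtrsim n^{-s-1}.\tag{3.6}$$

For large $n$ the left side of (3.6) is an increasing function of $V_i$, and so $V_i\ge n^{-s-2}$. Thus $Z_i\le Z$, where $Z^2=4\Lambda+4(s+2)\log n$. Parts (ii) and (iii) now follow from (3.6) and (3.5). ∎

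Let $N(g,v)$ be the number of $\gamma\in\Omega$ with $r(\gamma)\le1-g$ and $V(\theta_i)\ge v$ for all $i$. The choice $v=0$ puts no restriction on the covariances. The proof below counts well conditioned critical points by polynomial approximation, an idea due to Yomdin (1985).

THEOREM 3.5. *With high probability, simultaneously for all $0<g\le1/2$ and $0\le v\le1$,*
$$N(g,v)\le\min(n,1/v)^{s(c-1)}\,\big(\log(n/g)\big)^C .$$

Proof. Work on the event of Lemma 3.4. Put $\lambda=\log(n/g)$ and $\rho=1/(10C_0(1+Z^2))$, and call the points enumerated by $N(g,v)$ *counted*. We divide them into cells and bound the number in each cell.

*The cells.* We first make a list of reference parameters. If $v\ge1/n$, use the list of Lemma 3.2(iii) for $\Theta(R,v)$. If $v<1/n$, use the list for $\Theta(R,1/n)$, together with the parameters $\theta_\sigma$ of all data simplices with $V(\sigma)\le1/n$.

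In either case the list has length $\lesssim\min(n,1/v)^s$. By Lemma 3.4(ii), each component of a counted point is $4K$-close to a member of the list. For a component of largest weight, the single reference $(0,I)$ suffices.

Suppose $\theta_i$ is $4K$-close to $\theta$. Then $z_{\theta_i}$ and $z_\theta$ are affine functions of each other with coefficients $\lesssim1$. So the norms $\|\cdot\|_{\theta_i}$ and $\|\cdot\|_\theta$ agree up to a factor $\lambda^C$. Also $g\le a_i\le n$ by (2.4), and therefore
$$\|\log q_i-\log\varphi(\cdot\,;\theta)\|_\theta\le\lambda^C.$$
Cut this ball in $\mathbb R^{d+1}$ by a grid of mesh $\rho\lambda^{-C'}$, with $C'$ large, and take products over $i$. The counted points then fall into at most $\min(n,1/v)^{s(c-1)}\lambda^C$ cells with the following property. If $q^\circ$ and $q$ are counted points in one cell, then $q_i=q_i^\circ e^{\xi_i}$ with
$$\|\xi\|:=\Big(\sum_i\|\xi_i\|^2_{\theta_i^\circ}\Big)^{1/2}\le\rho/8.$$

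*One cell.* Fix a counted point $q^\circ$ in the cell, with memberships $u_{ik}$, and put
$$F(\xi)=\tilde L(q^\circ e^\xi)-\tilde L(q^\circ)=\sum_k\log\sum_iu_{ik}e^{\xi_i(x_k)}-\sum_i\int(e^{\xi_i}-1)\,q_i^\circ .$$
Let $\xi$ be complex with $\|\xi\|\le\rho$. If $|z_{ik}|\le Z$, then $|\xi_i(x_k)|\le1/10$ by (2.5). If $|z_{ik}|>Z$, then (2.5) and Lemma 3.4(iii) give $u_{ik}|e^{\xi_i(x_k)}-1|\le e^{-Z^2/8}$. So each inner sum is within $1/2$ of one. It follows that $F$ is holomorphic on this complex ball, and that $|F|\le Cn$ there.

Let $P$ be the Taylor polynomial of $F$ of degree $m$ at the origin. Cauchy's estimates give, on $\|\xi\|\le\rho/4$,
$$\|F'''\|\le Cn\rho^{-3},\qquad|F-P|\le Cn2^{-m},\qquad\|F''-P''\|\le Cn\rho^{-2}2^{-m}.$$

At a counted point $\xi^*$ of the cell we have $-F''=H-J\succeq gH\succeq(g^2/2)I$, by (2.4) and (2.6). Put $t=bg^2\rho^3/n$ with $b$ small. Then $F''\preceq-(g^2/4)I$ on the real ball of radius $t$ about $\xi^*$. That ball contains no other critical point of $F$, so the open balls of radius $t/2$ about the counted points are disjoint. On the boundary of each of them, $F\le F(\xi^*)-g^2t^2/32$.

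Choose $m\le C\lambda$ so that $|F-P|\le g^2t^2/100$ and $\|F''-P''\|\le g^2/8$. Then $P$ has a nondegenerate local maximum inside each of the disjoint balls. By Bézout's theorem, the system $\nabla P=0$ has at most $m^{c(d+1)}$ nondegenerate solutions. The cell therefore holds at most $\lambda^C$ counted points. ∎

Take $\varepsilon=1/\log n$ in Theorem 3.3 and $v=0$ in Theorem 3.5. For any sequence $g\le1/2$ with $\log(1/g)=n^{o(1)}$, they give
$$\frac{\log N(g,0)}{\log n}\longrightarrow s(c-1)\qquad\text{in probability}.$$

We turn to the height of the solutions, for which no condition on the rate is needed.

THEOREM 3.6. *Let $f$ be a nonsingular normal density. With high probability,*
$$\Big|\sup_{\gamma\in\Omega}L(\gamma)-L_1-(c-1)s(s+1)\log n\Big|\le C\log\log n .$$
*The same holds if the supremum is taken only over local maximizers in $\Omega$.*

Proof. Theorem 3.3 with $\varepsilon=n^{-s}\log n$ gives the lower bound, at a local maximizer. For the upper bound we may assume that $f$ is standard normal.

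Let $j_0=C\log n$ be the threshold of Lemma 3.4(i). Put $v_j=v_*$ for $j<j_0$ and $v_j=bj/n$ for $j\ge j_0$. By that lemma we can choose $v_*\le1$ with $v_*\gtrsim n^{-s-1}$, and $R'\lesssim1$, so that two things hold with high probability. First, $V(\theta_i)\ge v_*V(X)$ for every component of every point of $\Omega$. Second, the affinely invariant event
$$G=\big\{|z_X(x_k)|\le R'\text{ for all }k,\ \ V(A)\ge v_{|A|}V(X)\text{ for all }A\subset X\text{ with }|A|>s\big\}$$
occurs.

Expand the likelihood as a sum over all hard partitions $(A_1,\dots,A_c)$ of $X$, with sizes $n_i\ge0$, and bound each term separately. Put $\Psi(A)=\Phi(A)$ if $|A|>s$, and $\Psi(A)=(v_*V(X))^{-|A|}$ otherwise. Then every $\gamma\in\Omega$ satisfies
$$e^{L(\gamma)-L_1}\le Y:=\frac1{\Phi(X)}\sum_{(A_1,\dots,A_c)}\ \prod_i(n_i/n)^{n_i}\Psi(A_i).$$
The statistic $Y$ is affinely invariant. By Markov's inequality it suffices to prove
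$$\mathbb E[Y1_G]\lesssim n^{(c-1)s(s+1)}.\tag{3.7}$$

Let $\Theta_0$ be the set of parameters $2$-close to $(0,I)$. By (2.7), the function $\Phi(X)1\{\theta_X\in\Theta_0\}/(\kappa_n\omega(\Theta_0))$ is a probability density on $\mathbb R^{ns}$. Like the normal density of the sample, it depends on $X$ only through $\theta_X$. The two densities therefore give the same conditional law of $X$ given $\theta_X$. The conditional mean of an invariant statistic does not depend on $\theta_X$, so
$$\mathbb E[Y1_G]=\frac1{\kappa_n\omega(\Theta_0)}\sum_{(A_1,\dots,A_c)}\ \prod_i(n_i/n)^{n_i}\int_{G\cap\{\theta_X\in\Theta_0\}}\prod_i\Psi(A_i)\,dX.$$

On the domain of integration, $V(X)\ge b$ and all $|x_k|\le CR'$. Keep only these bounds on the points and the constraints $V(A_i)\ge bv_{n_i}$ for $n_i>s$. The integral is then at most a product $\prod_iI_{n_i}$. For small classes,
$$I_j\le(CR'^s/v_*)^j\lesssim v_*^{-s}\qquad(0\le j\le s).$$
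For larger ones, (2.7) and Lemma 3.2(ii) give
$$I_j\le\kappa_j\,\omega(\Theta(CR',bv_j))\lesssim j^{d/2}v_j^{-s}\qquad(j>s).$$

By Stirling's formula, the number of partitions with given sizes, multiplied by $\prod_i(n_i/n)^{n_i}$, is at most $Cn^{1/2}\prod_i(1+n_i)^{-1/2}$. A largest class has $n_i\ge n/c$, and for it $n^{1/2}(1+n_i)^{-1/2}I_{n_i}\lesssim\kappa_n$. Summing freely over the other sizes gives
$$\mathbb E[Y1_G]\lesssim\Big(\sum_{j=0}^n(1+j)^{-1/2}I_j\Big)^{c-1}.$$

The terms with $j<j_0$ contribute $\lesssim v_*^{-s}\lesssim n^{s(s+1)}$. The others contribute
$$\lesssim\sum_{j=1}^nj^{(d-1)/2}(n/j)^s\lesssim n^{\max(s,\,(d+1)/2)}.$$
Since $(d+1)/2=(s+1)(s+2)/4<s(s+1)$, this proves (3.7). ∎

## 4. Discussion

The solutions of Theorem 3.3 satisfy the Hessian condition of the local theory of GCD, and their rates tend to zero. Rapid convergence is therefore no evidence that a solution is meaningful.

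Theorem 3.5 also measures the effect of a constraint. A fixed lower bound on the determinants, or on the ratios of variances as in Hathaway (1985), retains only a power of $\log n$ of the maximizers with rate at most $1-n^{-A}$, for any fixed $A$. A constrained algorithm may have further fixed points on the boundary of its feasible set, and these are not counted here.

Theorem 3.6 gives a sharp threshold for model selection. Suppose the data are normal, and $c\in\{1,\dots,c_{\max}\}$ is chosen to maximize the highest local maximum of $L$ less $\beta c\log n$. With high probability the choice is $c=1$ if $\beta>s(s+1)$, and $c=c_{\max}$ if $\beta<s(s+1)$. BIC has $\beta=(s+1)(s+2)/4$, so it selects $c_{\max}$ in every dimension. This contrasts with its consistency on compact parameter sets, Keribin (2000).

The results have three limits. The upper and lower counts differ by a power of a logarithm. Maximizers whose rate is within $\exp(-n^\beta)$ of one, for a fixed $\beta>0$, are not bounded at the order $n^{s(c-1)+o(1)}$. Finally, we have not estimated the chance that a conventional starting point leads to a spurious solution.

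## References

[1] Améndola C., Drton M., Sturmfels B. Maximum likelihood estimates for Gaussian mixtures are transcendental. *Lecture Notes in Computer Science*, **9582** (2016), 579–590.

[2] Bezdek J. C., Hathaway R. J., Howard R. E., Wilson C. A. Coordinate descent and clustering. *Control and Cybernetics*, **15** (1986) 2.

[3] Boucheron S., Bousquet O., Lugosi G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9** (2005), 323–375.

[4] Day N. E. Estimating the components of a mixture of normal distributions. *Biometrika*, **56** (1969), 463–474.

[5] Dempster A. P., Laird N. M., Rubin D. B. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, **39** (1977), 1–38.

[6] Grimmett G., Janson S. On smallest triangles. *Random Structures and Algorithms*, **23** (2003), 206–223.

[7] Hartigan J. A. A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, II (1985), 807–810.

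[8] Hathaway R. J. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Annals of Statistics*, **13** (1985), 795–800.

[9] Hathaway R. J. Another interpretation of the EM algorithm for mixture distributions. *Statistics and Probability Letters*, **4** (1986), 53–56.

[10] Hirai S., Yamanishi K. Efficient computation of normalized maximum likelihood codes for Gaussian mixture models with its applications to clustering. *IEEE Transactions on Information Theory*, **59** (2013), 7718–7727.

[11] Jin C., Zhang Y., Balakrishnan S., Wainwright M. J., Jordan M. I. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, **29** (2016).

[12] Keribin C. Consistent estimation of the order of mixture models. *Sankhyā A*, **62** (2000), 49–66.

[13] Lederman R. R., Silva-Sánchez D., Chen Z., Mordant G., Balanov A., Bendory T. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

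[14] Liu X., Shao Y. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference*, **123** (2004), 61–81.

[15] Mei S., Bai Y., Montanari A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, **46** (2018), 2747–2774.

[16] Wolfe J. H. Pattern clustering by multivariate mixture analysis. *Multivariate Behavioral Research*, **5** (1970), 329–350.

[17] Yomdin Y. Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology*, **24** (1985), 145–152.
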